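\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vD}{\boldsymbol{\Delta}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\contrib}[1]{\par\smallskip\noindent\underline{\textsf{#1}}~}

\title{\textbf{Most Robust Stable Matchings Under Salience and Correlated Perturbations: Exact Algorithms and Their Limits}}
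\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one side of a matching market ranks the other by weighted attributes, a small change in the weights can destroy stability. Ronen, Ravi and Kraus measure the tolerance of a stable matching by a robustness radius. For a fixed number of attributes, they compute the radius of a given matching in polynomial time. For the most robust matching they give a search with no polynomial bound, and for the robustness--cost tradeoff they give upper and lower bounds.

We solve both problems exactly. With $n$ agents per side and a fixed number of attributes, a most robust matching can be found in $O(n^2\log n)$ expected arithmetic operations, and the whole tradeoff curve in polynomial time. Both problems remain polynomial under correlated perturbations of \emph{both} sides, provided that scores depend affinely on a perturbation ranging over a polyhedron that contains the origin, and that ties count as blocking. In that setting we also find a most robust stable roommates matching. Finally, we let the number of attributes and the number of weights that may change be part of the input. Finding a most robust matching in the original model is then NP-hard with three agents per side, but has a fully polynomial-time approximation scheme. All of these results hold for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms.
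\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A stable matching~\cite{GS62} is computed from the preferences that agents hold at one moment, but it is usually meant to last. A college may later put more weight on test scores and less on grades. A change in the economy may move the priorities of all colleges and all students together. Since a market can have exponentially many stable matchings, a designer would like to pick the one that tolerates the largest change.

Ronen, Ravi and Kraus~\cite{RRK26} formalized this problem for preferences given by attributes and salience weights. For a constant number of attributes, they verify robustness and compute the radius $r^*(\mu)$ of a given matching $\mu$ in polynomial time. They regard $r^*$ as incompatible with the rotation structure of stable matchings, and so they approach its maximization by relaxations and an anytime search that is not polynomial in the worst case. For the least cost of a matching with a prescribed radius, they give only bounds. We obtain exact polynomial algorithms for both problems. We then determine what happens when the restrictions to one perturbed side and to constantly many attributes are lifted.

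\head{Model overview.}
In the \emph{salience model} of~\cite{RRK26}, side $A$ has fixed preferences and $m$ attributes per agent. Each agent of side $B$ ranks $A$ by a weighted sum of attributes. A perturbation changes at most $k$ weights of one agent and renormalizes. In our \emph{joint model}, the scores of all agents depend continuously on a common vector $z$, which ranges over a closed star-shaped set. This covers salience vectors on both sides, market-wide shocks and shared perturbation budgets.

Our algorithms rest on one fact about both models. The first pair to threaten a stable matching, as the perturbation grows, shows how the matching must change: every more robust matching gives one of these two agents a better partner.

\subsection{Summary of Contributions}

The running times below hold for every $p\in\{1,2,\infty\}$. Table~\ref{tab:results} compares the results with~\cite{RRK26}.

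\contrib{1. The most robust matching in nearly linear time.}
In the salience model with fixed $m$, we find a most robust stable matching in $O(n^2\log n)$ expected arithmetic operations, or $O(n^3)$ deterministically (Theorem~\ref{thm:fast}). The input already has $n^2$ preference entries, and the algorithm of~\cite{RRK26} uses $O(n^2)$ convex programs to evaluate a single matching.

\contrib{2. The exact robustness--cost tradeoff.}
For fixed $m$ and any separable cost, we compute in polynomial time a list of matchings that contains a cheapest solution for every feasible robustness requirement (Theorem~\ref{thm:frontier}).

\contrib{3. Correlated perturbations of both sides.}
In the joint model, where ties count as blocking, the matchings of radius at least $\tau$ form a sublattice (Corollary~\ref{cor:lattice}). An optimum is found by examining at most $\binom n2+1$ stable matchings (Theorem~\ref{thm:walk}). For affine scores and polyhedral perturbation sets, both this search and the exact tradeoff take polynomial time. Under the same assumptions we find a most robust matching in roommates markets (Theorem~\ref{thm:roommates}). Thus one can decide in polynomial time whether some matching is strictly stable on the whole segment between two score profiles, although the question is NP-hard for the two endpoints alone~\cite{CNS18,MO19}.

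\contrib{4. Arbitrarily many attributes.}
In the salience model with $m$ and $k$ in the input, we give a fully polynomial-time approximation scheme (FPTAS) for the most robust matching. It extends to the tradeoff, with no loss in cost (Theorem~\ref{thm:fptas}). The exact problem is NP-hard, and W[1]-hard in $k$, already for $n=3$ (Theorem~\ref{thm:hard}).

\begin{table}[t]
\centering\small
\caption{Comparison with Ronen, Ravi and Kraus.}\label{tab:results}
\smallskip
\begin{tabularx}{\linewidth}{@{}llYY@{}}
\toprule
\textbf{Model} & \textbf{Problem} & \textbf{In \cite{RRK26}} & \textbf{Here}\\
\midrule
Salience, fixed $m$ & Most robust matching & Anytime search & Exact, expected $O(n^2\log n)$\\
Salience, fixed $m$ & Tradeoff & Bounds & Exact, polynomial\\
Joint, polyhedral & Both & Not treated & Exact, polynomial\\
Salience, any $m,k$ & Both & Not treated & NP-hard; FPTAS in the radius\\
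\bottomrule
\end{tabularx}
\end{table}

\subsection{Related Work}

\head{Independent and one-sided uncertainty.}
If agents vary independently, stability in every scenario amounts to super-stability under partial orders, which is decidable in polynomial time~\cite{Irving94,RCIIL14,Aziz16}. Super-stable matchings form a lattice~\cite{Spieker95,Manlove02}. Gangam, Mai, Raju and Vazirani~\cite{GMRV26} prove sublattice and integrality theorems when one side changes its lists arbitrarily and at most one agent of the other side does. At a fixed radius the salience model is a super-stability problem, although this is not noted in~\cite{RRK26}. Its sublattice property, and polynomial solvability for fixed $m$, can therefore also be derived from this literature. That route does not directly give our running time, as the partial orders have $\Theta(n^3)$ entries. It also does not cover the joint model, in which two agents may each be able to prefer the other, but never at the same time.

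\head{Dependent changes on both sides.}
It is NP-hard to decide whether two profiles have a common stable matching~\cite{CNS18,MO19}. The sublattice property can fail when just two agents per side change their lists, and the general algorithm of~\cite{GMRV26} is exponential in the number of changed lists. The closest positive result is due to Chen, Skowron and Sorge~\cite{CSS21}. They find stable marriages, also of least egalitarian cost, that survive any $d$ adjacent swaps in total, by turning forbidden configurations into implications between rotations. Our added clauses play the same role. Theirs come from an explicit description of swaps, whereas ours come from a continuity argument that applies to every closed star-shaped set. Zhang and Yokoo~\cite{ZY26} study random attribute weights and show that maximizing the probability of stability is NP-hard.

\head{Techniques.}
Our search uses the marriage-breaking operation of McVitie and Wilson~\cite{MW71}, in the manner of Gusfield's minimum-regret algorithm~\cite{Gusfield87}. Bracketing an unknown value by a random sample goes back to Floyd and Rivest~\cite{FR75}. Encodings of stable matchings in 2-SAT are classical~\cite{GI89,Feder92}. The FPTAS adapts knapsack rounding~\cite{IK75}, and the reduction is suggested by the hardness of continuous knapsack with a cardinality constraint~\cite{FN03}.

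\head{Roadmap.}
Section~\ref{sec:model} defines the models, and Section~\ref{sec:critical} proves the structural fact. Section~\ref{sec:search} maximizes the radius, Section~\ref{sec:cost} adds costs, and Section~\ref{sec:many} treats unbounded $m$ and $k$.

\section{Model and Notation}\label{sec:model}

\head{Agents and matchings.}
The sides $A$ and $B$ have $n\ge2$ agents each. Every agent $x$ has a strict, complete \emph{nominal} order $\succ_x$ on the other side. Matchings are perfect, and $\mu(x)$ is the partner of $x$. A pair $\{a,b\}$ \emph{blocks} $\mu$ if $b\succ_a\mu(a)$ and $a\succ_b\mu(b)$, and $\mu$ is \emph{stable} if no pair blocks it. We put $\HH_\mu(b)=\{a:b\succ_a\mu(a)\}$. For stable $\mu,\nu$, giving each agent of $A$ the better of its two partners yields a stable matching $\mu\wedge\nu$. Doing so for $B$ yields a stable matching $\mu\vee\nu$~\cite{GI89}. All numerical input is rational and written in binary.

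\head{The salience model.}
Each $a\in A$ has attributes $\vu(a)\in\mathbb R^m_{\ge0}$, and each $b\in B$ has a salience vector $\vs(b)$ in the probability simplex. Agent $b$ ranks $A$ by $\vs(b)\cdot\vu(a)$, with a fixed tie-breaking order. Let $1\le k\le m$ and $p\in\{1,2,\infty\}$. A vector $\vx$ in the simplex is \emph{admissible} for $b$ if there are a set $Q$ of at most $k$ coordinates and a number $\lambda>0$ with $x_i=\lambda s_i(b)$ for all $i\notin Q$. For $h\succ_b a$, the vector $\vx$ \emph{reverses} $(h,a)$ if $b$ ranks $a$ above $h$ under the weights $\vx$. Define the \emph{threshold}
\[
\theta_b(h,a)=\inf\{\|\vx-\vs(b)\|_p:\ \vx\text{ is admissible and reverses }(h,a)\}.
\]
Empty infima and minima are $\infty$. A stable matching is \emph{$(k,r,p)$-robust} if it stays stable whenever one $\vs(b)$ is replaced by an admissible vector within distance $r$. The supremum of such $r$ is
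\begin{equation}\label{eq:radius}
r^*(\mu)=\min_{b\in B}\ \min_{a\in\HH_\mu(b)}\theta_b(\mu(b),a).
\end{equation}
The convex programs of~\cite{RRK26} count every tie as a reversal. All our results hold under that convention as well.

A vector that reverses $(h,a)$ must reverse $(h,h')$ or $(h',a)$ for each intermediate $h'$. Hence
\begin{equation}\label{eq:trans}
\theta_b(h,a)\ \ge\ \min\{\theta_b(h,h'),\theta_b(h',a)\}\qquad(h\succ_bh'\succ_ba).
\end{equation}
We call any array with entries in $[0,\infty]$ that satisfies~\eqref{eq:trans} a \emph{threshold table}, and define its radius by~\eqref{eq:radius}.

\head{Computing a threshold.}
For a given $Q$, the reversing pairs $(\vx,\lambda)$ solve a system of strict and weak linear inequalities. Linear programming decides whether it is feasible. If it is, making all inequalities weak gives the closure of the solution set. The infimum is then the value of a linear program for $p\in\{1,\infty\}$. For $p=2$ we work with squared distances and obtain a convex quadratic program, which is exactly solvable in polynomial time~\cite{KTK80}. A threshold thus takes time polynomial in $\binom mk$ and the input length. For fixed $m$ the programs have constant size and take $O(1)$ arithmetic operations.

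\head{The joint model.}
Let $Z\subseteq\mathbb R^d$ be nonempty, closed and \emph{star-shaped}: $tz\in Z$ for all $z\in Z$ and $t\in[0,1]$. Fix a norm on $\mathbb R^d$. Each agent $x$ gives each possible partner $y$ a score $v_x(y;z)$ that is continuous in $z$. We require that $y\succ_xy'$ imply $v_x(y;0)\ge v_x(y';0)$. A pair $\{x,y\}\notin\mu$ of possible partners \emph{threatens} $\mu$ at $z$ if
\[
v_x(y;z)\ge v_x(\mu(x);z)\quad\text{and}\quad v_y(x;z)\ge v_y(\mu(y);z).
\]
For stable $\mu$ we set
\[
r^*(\mu)=\min\{\|z\|:\ z\in Z\text{ and some pair threatens $\mu$ at }z\}.
\]
The set of such $z$ is closed, so a finite minimum is attained.

An instance is \emph{polyhedral} if the scores are affine, the norm is $\ell_1$, $\ell_2$ or $\ell_\infty$, and $Z$ is given as a union of polyhedra, each described by inequalities and containing $0$. The radius and a pair attaining it are then found in polynomial time, with one linear or convex quadratic program per pair and polyhedron. An example is $v_x(y;z)=(\vs(x)+F_xz)\cdot\vu(y)$, where the matrix $F_x$ describes how the weights of $x$ respond to the shock $z$.

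The joint model also makes sense for \emph{roommates} markets, in which each of $2n$ agents ranks all the others. Markets are two-sided unless we say otherwise. In every model, $\OPT$ denotes the largest radius of a stable matching.

\section{Critical Pairs of a Given Matching}\label{sec:critical}

We show that computing the radius of one matching yields a constraint on all matchings of larger radius.

\begin{definition}[Critical pair]
Let $\mu$ be stable. A pair $\{a,b\}\notin\mu$ of possible partners is \emph{critical} for $\mu$ if every stable $\nu$ with $r^*(\nu)>r^*(\mu)$ satisfies
\[
\nu(a)\succ_a\mu(a)\quad\text{or}\quad\nu(b)\succ_b\mu(b).
\]
\end{definition}

If $r^*(\mu)=\infty$, every pair outside $\mu$ is critical. Note that the definition uses the nominal orders, which a large perturbation may rearrange. The next lemma, a form of the classical opposition of interests~\cite{GI89,Manlove02}, will show that the comparisons we need are preserved.

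\begin{lemma}[Strict opposition]\label{lem:opp}
In a two-sided or roommates market, fix scores at which neither $\mu$ nor $\nu$ is threatened. In every pair of $\mu\triangle\nu$, one agent strictly prefers $\mu$ and the other strictly prefers $\nu$. In particular, this holds for two stable matchings and the nominal orders.
\end{lemma}

\begin{proof}
Let $2j$ agents have different partners in $\mu$ and $\nu$. Each of the $j$ pairs of $\mu\setminus\nu$ contains an agent who strictly prefers $\nu$, since it does not threaten $\nu$. Likewise each of the $j$ pairs of $\nu\setminus\mu$ contains an agent who strictly prefers $\mu$. This accounts for all $2j$ agents, so there are exactly $j$ of each kind and one of each kind in every pair. For the last claim, use negated ranks as scores.
\end{proof}

\begin{theorem}[Existence of critical pairs]\label{thm:critical}
Let $\mu$ be stable with $r^*(\mu)<\infty$.
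\begin{enumerate}
\item[(a)] For a threshold table, let $b$ be any agent attaining the outer minimum in~\eqref{eq:radius}, and let $a$ be its favorite among the agents attaining the inner minimum. Then $\{a,b\}$ is critical.
\item[(b)] In the joint model, two-sided or roommates, every pair that threatens $\mu$ at a point $z^*\in Z$ with $\|z^*\|=r^*(\mu)$ is critical.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\{a,b\}$ be the stated pair. Suppose that $\nu$ is stable, $r^*(\nu)>r^*(\mu)$, $\mu(a)\succeq_a\nu(a)$ and $\mu(b)\succeq_b\nu(b)$.

(a) Write $h=\mu(b)$ and $h'=\nu(b)$. Since $b\succ_a\mu(a)\succeq_a\nu(a)$, we have $a\in\HH_\nu(b)$. Therefore $h'\succ_ba$ and
\[
\theta_b(h',a)\ge r^*(\nu)>r^*(\mu)=\theta_b(h,a).
\]
In particular $h'\ne h$, so $h\succ_bh'$. Lemma~\ref{lem:opp}, applied to the pair $\{h',b\}$, gives $h'\in\HH_\mu(b)$. As $h'\succ_ba$, the choice of $a$ implies $\theta_b(h,h')>\theta_b(h,a)$. The two strict inequalities contradict~\eqref{eq:trans}.

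(b) Neither $a$ nor $b$ nominally prefers $\nu$, so $\{a,b\}\notin\nu$ by Lemma~\ref{lem:opp}. For $x\in\{a,b\}$ and $t\in[0,1]$, put
\[
f_x(t)=v_x(\mu(x);tz^*)-v_x(\nu(x);tz^*).
\]
We have $f_x(0)\ge0$, and we claim that $f_x(1)\ge0$. This is clear if $z^*=0$ or $\mu(x)=\nu(x)$. Otherwise, for each $t<1$ the point $tz^*$ lies in $Z$ and has norm below both radii. Neither matching is threatened there, so $f_x(t)\ne0$ by Lemma~\ref{lem:opp}. By continuity $f_x$ is positive on $[0,1)$, and the claim follows. Consequently
\[
v_a(b;z^*)\ge v_a(\mu(a);z^*)\ge v_a(\nu(a);z^*),
\]
and the same holds with $a$ and $b$ exchanged. So $\{a,b\}$ threatens $\nu$ at $z^*$, contradicting $r^*(\nu)>\|z^*\|$.
\end{proof}

\begin{corollary}[Lattice structure]\label{cor:lattice}
For threshold tables and for the two-sided joint model, all stable $\mu,\nu$ satisfy
\[
\min\{r^*(\mu\wedge\nu),\,r^*(\mu\vee\nu)\}\ \ge\ \min\{r^*(\mu),\,r^*(\nu)\}.
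\]
Hence the stable matchings of radius at least $\tau$ form a (possibly empty) sublattice.
\end{corollary}

\begin{proof}
Let $\{a,b\}$ be critical for $\pi=\mu\wedge\nu$, with $a\in A$. Without loss of generality $\pi(b)=\mu(b)$. Since also $\pi(a)\succeq_a\mu(a)$, criticality gives $r^*(\mu)\le r^*(\pi)$. For $\mu\vee\nu$, exchange the sides.
\end{proof}

\begin{remark}[The assumptions of the joint model]
Neither star-shapedness nor the treatment of ties can simply be dropped. Let $v$ and $v'$ be scores for two strict profiles, the first being nominal. With $Z=\{0,1\}$ and scores $(1-z)v+zv'$, a stable matching has infinite radius exactly when it is also stable for $v'$. The same is true with $Z=[0,1]$ and scores $zv'$, if ties are broken by the nominal orders instead of counting as threats. In both variants, maximizing the radius is NP-hard by~\cite{CNS18,MO19}.
\end{remark}

\section{Finding the Most Robust Matching}\label{sec:search}

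Critical pairs remove the need to branch. We first give a search for both models, and then accelerate it for threshold tables.

\subsection{A search along one chain}

\paragraph{Algorithm.}
We run deferred acceptance, with one extra operation.
\begin{enumerate}
\item \textbf{Proposals.} An agent $a\in A$ who is not held proposes to the next $b$ on its list. If $b$ prefers $a$ to \emph{all} its earlier proposers, it holds $a$ and rejects the agent it was holding, if any. Otherwise it rejects $a$.
\item \textbf{Dismissal.} When all of $A$ is held, the held pairs form a \emph{visited} matching $\mu$. Compute $r^*(\mu)$ and a critical pair $\{a,b\}$ with $b\in B$. Then $b$ \emph{dismisses} $\mu(b)$, that is, rejects it and holds nobody. Proposals resume.
\item \textbf{Termination.} When some agent has been rejected by all of $B$, return a visited matching of largest radius.
\end{enumerate}

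\begin{theorem}[Exact search]\label{thm:walk}
For threshold tables and for the two-sided joint model, the algorithm visits at most $\binom n2+1$ matchings and returns a stable matching of radius $\OPT$. It runs in polynomial time on polyhedral instances.
\end{theorem}

\begin{proof}
An agent $b$ holds either nobody or its best proposer so far. At a visited $\mu$, the proposers to $b$ are exactly $\mu(b)$ and the members of $\HH_\mu(b)$. Hence $\mu$ is stable. Between consecutive visits, at least two agents of $A$ move down their lists and none moves up. There are at most $n(n-1)$ downward moves, which bounds the number of visits.

Call a stable matching $\nu$ \emph{alive} if no $a\in A$ has been rejected by $\nu(a)$. If $\nu$ is alive and $a$ has proposed to $b$, then $b\succeq_a\nu(a)$.

A rejection in Step~1 kills no alive matching $\nu$. Indeed, if $b$ rejects $\nu(b)$ there, some $a'\succ_b\nu(b)$ has proposed to $b$. Then $b\succ_{a'}\nu(a')$, and $\{a',b\}$ blocks $\nu$.

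Suppose a dismissal at $\mu$, with critical pair $\{a,b\}$, kills $\nu$. Then $\nu(b)=\mu(b)$, and $\mu(a)\succeq_a\nu(a)$ because $\nu$ was alive. By criticality, $r^*(\nu)\le r^*(\mu)$. At termination no matching is alive, so some visited matching has radius $\OPT$.
\end{proof}

\subsection{Nearly linear time in the salience model}

A threshold table has $\Theta(n^3)$ entries, but~\eqref{eq:trans} lets us skip most of them. Split $[0,\infty]$ into three consecutive intervals, called \emph{low}, \emph{middle} and \emph{high}. The first two may be empty, and $\infty$ is high.

\begin{lemma}[Search within a window]\label{lem:window}
Suppose $K$ entries of a threshold table are middle. There is an algorithm that reads at most $2n^2+K$ entries and
\begin{itemize}
\item reports failure if $\OPT$ is low,
\item returns a most robust stable matching if $\OPT$ is middle, and
\item returns a stable matching of high radius if $\OPT$ is high.
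\end{itemize}
It uses $O(n^2\log n+K)$ further operations, and only $O(n^2)$ if the middle interval is empty.
\end{lemma}

\begin{proof}
We keep Step~1. Each $b$ maintains a set $L(b)$, into which every new proposer is inserted. Whenever $b$ holds an agent $h$, and before any further proposal, it reads $\theta_b(h,a)$ for the agents $a\in L(b)\setminus\{h\}$ not yet compared with $h$, one at a time. If the value is high, it deletes $a$ from $L(b)$. If the value is middle, it records it. If the value is low, it dismisses $h$ and stops reading; $h$ stays in $L(b)$. Records are discarded when $h$ is rejected.

Suppose the held pairs form a matching $\mu$ and no comparison is pending. If there are no records, we return $\mu$. Otherwise we log $\mu$ with the smallest record, and the owner of that record dismisses its partner. If an agent exhausts its list, we return the logged matching of largest value, or fail if the log is empty.

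\emph{Correctness.} Every agent $a$ deleted from $L(b)$ has a witness $a'\in L(b)$ with $a'\succ_ba$ and $\theta_b(a',a)$ high. This is true at the deletion. If $a'$ is later deleted in a comparison with $h$, then $h$ is a witness for $a$ by~\eqref{eq:trans}.

Consider a matching $\mu$ with no comparison pending, and let $h=\mu(b)$. For a deleted $a$ with witness $h$, the value $\theta_b(h,a)$ is high. For one with witness $a'\ne h$, inequality~\eqref{eq:trans} shows that $\theta_b(h,a)$ is at least the recorded value $\theta_b(h,a')$. So $r^*(\mu)$ is high if there are no records, and equals the smallest record otherwise. In the second case the dismissing agent belongs to a critical pair, by Theorem~\ref{thm:critical}(a). As in Theorem~\ref{thm:walk}, that dismissal kills only matchings of radius at most $r^*(\mu)$.

Now suppose a dismissal caused by a low value $\theta_b(h,a)$ kills $\nu$. Then $\nu(b)=h$, and $a\in\HH_\nu(b)$ because $a$ has proposed to $b$. So $r^*(\nu)$ is low.

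It follows that a matching of high radius is never killed, and if one exists the run must end by returning one. If $\OPT$ is middle, the run ends with no matching alive, and an optimum is logged. If $\OPT$ is low, nothing is logged or returned.

\emph{Running time.} No entry is read twice. Each high read causes a deletion and each low read a dismissal, and there are at most $n^2$ of each. We keep the smallest record of each $b$ in a heap, updated once after each proposal or dismissal has been processed. No heap is needed if the middle interval is empty. We log matchings by time stamp and recover the best one from the history of proposals.
\end{proof}

\begin{theorem}[Nearly linear time]\label{thm:fast}
For a threshold table, a most robust stable matching can be found by a randomized algorithm that is always correct and uses $O(n^2\log n)$ table reads and further operations in expectation. Deterministically, $O(n^3)$ suffice. In the salience model with fixed $m$, these bounds hold for the total number of arithmetic operations.
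\end{theorem}

\begin{proof}
The deterministic bound is Lemma~\ref{lem:window} with middle interval $[0,\infty)$.

With low interval $[0,\tau)$ and high interval $[\tau,\infty]$, the lemma tests whether $\OPT\ge\tau$ in $O(n^2)$ steps, and supplies a matching if so. Test $\tau=\infty$ first, and suppose that the test fails. Sample $n$ of the $N\le n^3$ table entries independently and uniformly, and add $0$ and $\infty$ to their values. Binary search with $O(\log n)$ tests finds consecutive values $\tau^-\le\OPT<\tau^+$ and a matching of radius at least $\tau^-$. Apply the lemma with middle interval $(\tau^-,\tau^+)$. Either it returns an optimum, or $\OPT=\tau^-$ and we already have one.

It remains to bound $K$. List the entries that are at most $\OPT$ in nonincreasing order. If at least $j$ of them exceed $\tau^-$, then none of the first $j$ was sampled. The expected number of entries in $(\tau^-,\OPT]$ is thus at most
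\[
\sum_{j=1}^N(1-j/N)^n\le \frac N{n+1}\le n^2.
\]
The same argument applies to $(\OPT,\tau^+)$, so $\mathbb E[K]\le2n^2$.
\end{proof}

\section{Robustness--Cost Tradeoffs}\label{sec:cost}

For a separable cost $C(\mu)=\sum_{a\in A}c_{a,\mu(a)}$, the tradeoff curve is
\[
C^*(\tau)=\min\{C(\mu):\ \mu\text{ stable},\ r^*(\mu)\ge\tau\}.
\]
The chain of Section~\ref{sec:search} ignores costs. We therefore use critical pairs in a different way, as clauses added to a formula that describes all stable matchings.

\subsection{Stable matchings as a 2-CNF formula}

A \emph{stable pair} is one that belongs to some stable matching. All stable pairs can be found in polynomial time, in two-sided and in roommates markets~\cite{GI89}. For each agent $x$ and each $y$ on its list, introduce a Boolean variable $g_{xy}$, meaning that $x$ gets a partner better than $y$. It is the constant false if $y$ is first on the list. Let $e_{xy}$ stand for $g_{xy'}$, where $y'$ comes just after $y$, and for the constant true if $y$ is last. Thus $e_{xy}$ means that $x$ gets $y$ or better. Let $\Phi$ consist of the following clauses, for all ordered pairs $(x,y)$ of possible partners:
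\begin{enumerate}
\item[(i)] $\neg g_{xy}\vee e_{xy}$;
\item[(ii)] $e_{xy}\vee g_{yx}$;
\item[(iii)] $\neg e_{xy}\vee\neg g_{yx}$, if $\{x,y\}$ is a stable pair;
\item[(iv)] $\neg e_{xy}\vee g_{xy}$, if it is not.
\end{enumerate}
This is a variant of the encodings in~\cite{GI89,Feder92}, and we include its short proof.

\begin{lemma}\label{lem:sat}
In a two-sided or roommates market, the satisfying assignments of $\Phi$ are exactly the encodings of the stable matchings.
\end{lemma}

\begin{proof}
A stable matching $\nu$ clearly satisfies (i), (ii) and (iv). For (iii), let $\{x,y\}$ belong to a stable $\mu$ and let $g_{yx}$ be true. Then $y$ prefers $\nu$ to $\mu$. By Lemma~\ref{lem:opp}, $x$ prefers $\mu$ to $\nu$, so $e_{xy}$ is false.

Conversely, take a satisfying assignment. By (i), each $x$ has a unique $y=\nu(x)$ with $e_{xy}$ true and $g_{xy}$ false. By (iv), $\{x,y\}$ is a stable pair, so (iii) makes $g_{yx}$ false. Clause (ii) for $(y,x)$ makes $e_{yx}$ true. Hence $\nu(y)=x$, and $\nu$ is a matching. By (ii) it is stable.
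\end{proof}

\subsection{The exact frontier}

\begin{theorem}[Exact tradeoff]\label{thm:frontier}
For threshold tables and for the two-sided joint model, $O(n^4)$ computations of critical pairs and minimum cuts produce a list $\mathcal F$ of at most $n^4$ stable matchings with the following property. For every stable $\nu$, some $\mu\in\mathcal F$ has
\[
r^*(\mu)\ge r^*(\nu)\quad\text{and}\quad C(\mu)\le C(\nu).
\]
Hence the whole curve $C^*$, with optimal matchings, is computable in polynomial time for polyhedral instances, and for the salience model whenever $\binom mk$ is polynomially bounded.
\end{theorem}

\begin{proof}
Start with $\Phi$. While the formula is satisfiable, find a cheapest matching $\mu$ that satisfies it and add $\mu$ to $\mathcal F$. Then compute a critical pair $\{a,b\}$ for $\mu$ and add the clause
\begin{equation}\label{eq:cut}
g_{a,\mu(a)}\ \vee\ g_{b,\mu(b)}.
\end{equation}
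The matching $\mu$ violates this clause, so the clause is new. There are at most $n^4$ clauses of this form, and hence at most $n^4$ rounds.

Let $\nu$ be stable. It satisfies $\Phi$ but not the final formula. Consider the first added clause that $\nu$ violates, and let $\mu$ be the matching of that round. Since $\nu$ was still feasible, $C(\mu)\le C(\nu)$. Since $\nu$ violates~\eqref{eq:cut}, criticality gives $r^*(\nu)\le r^*(\mu)$.

To implement a round, complement all variables of agents in $A$. Each clause of the forms (i)--(iv) and~\eqref{eq:cut} then has one positive and one negative literal, so it is an implication. The cost $\sum_{a,b}c_{ab}(e_{ab}-g_{ab})$ is affine in the variables. After propagating the constants, we either detect infeasibility or are left with a minimum-weight closure problem in a digraph. One minimum cut solves it~\cite{Picard76}.
\end{proof}

\subsection{Roommates markets}

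Only the last paragraph of this proof depends on the market having two sides. Call a cost $C(\mu)=\sum_xc_x(\mu(x))$ \emph{monotone} if each $c_x$ is nonnegative and nondecreasing down the list of $x$. The sum of ranks is an example.

\begin{theorem}[Robust roommates]\label{thm:roommates}
For a polyhedral roommates instance that has a stable matching, a most robust one can be found in polynomial time. For a monotone cost, one can compute in polynomial time a list of stable matchings that contains, for each stable $\nu$, some $\mu$ with $r^*(\mu)\ge r^*(\nu)$ and $C(\mu)\le2C(\nu)$.
\end{theorem}

\begin{proof}
If $x$ has the list $y_1,y_2,\dots$, then
\[
c_x(\mu(x))=c_x(y_1)+\sum_{j\ge2}\bigl(c_x(y_j)-c_x(y_{j-1})\bigr)(1-g_{xy_j}).
\]
So $C$ is a nonnegative constant plus a nonnegative combination of the complemented variables. For a satisfiable 2-CNF formula with nonnegative weights on its variables, a satisfying assignment of at most twice the least weight can be found in polynomial time~\cite{GP92}. Use this in each round of the preceding proof, with critical pairs from Theorem~\ref{thm:critical}(b). There are at most $(2n)^4$ rounds, and the same argument gives both inequalities. The first claim is the case $C=0$.
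\end{proof}

\section{Arbitrarily Many Attributes}\label{sec:many}

We return to the salience model, now with $m$ and $k$ in the input. Enumerating the sets $Q$ may take exponential time. We show that approximation avoids this, and that exact optimization is hard.

\subsection{An approximation scheme}

\begin{lemma}[Approximate thresholds]\label{lem:approx}
For $\varepsilon\in(0,1]$ and any threshold $\theta=\theta_b(h,a)$, a value $\tilde\theta$ with $\theta\le\tilde\theta\le(1+\varepsilon)\theta$ can be computed in time polynomial in the input length and $1/\varepsilon$.
\end{lemma}

\begin{proof}
Write $\vs=\vs(b)$, $\vD=\vu(h)-\vu(a)$ and $\gamma=\vs\cdot\vD\ge0$. A vector $\vx$ reverses $(h,a)$ if $\vx\cdot\vD<0$, or if $\vx\cdot\vD=0$ and ties favor $a$. If $\gamma=0$, then $\theta=0$ when ties favor $a$ or some $\Delta_i$ is negative, and $\theta=\infty$ otherwise. So let $\gamma>0$. Then $\theta\ge\gamma/\|\vD\|_1$, and every admissible vector is within distance $2$ of $\vs$.

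Put $\delta=1/\lceil3/\varepsilon\rceil$. For rational $r\in(0,2]$ we build a test that accepts if an admissible reversing vector lies within distance $r$, and accepts only if $\theta\le(1+\delta)r$. Run it for $r_j=2(1+\delta)^{-j}$, from $j=0$ until $r_j<\gamma/\|\vD\|_1$. If no value is accepted, then $\theta=\infty$. Otherwise the least accepted $r_j$ satisfies $r_j/(1+\delta)\le\theta\le(1+\delta)r_j$, and we output $(1+\delta)r_j$.

\emph{The test.} Let $N=\lceil6m/\delta\rceil$ and $\eta=r/N$, and define
\[
G_i=\{\max(0,s_i+t\eta):t\in\mathbb Z,\ |t|\le N\},\qquad
\Lambda=\{g/s_j:\ s_j>0,\ g\in G_j\}.
\]
For $\lambda\in\Lambda$, a \emph{candidate} is a pair $(Q,\vy)$ with $|Q|\le k$ and $\|\vy-\vs\|_\infty\le r$, such that $y_i\in G_i$ for $i\in Q$ and $y_i=\lambda s_i$ for $i\notin Q$. Put $t_i=\lfloor(y_i-s_i)/\eta\rfloor$. The \emph{signature} of the candidate is
\[
\Bigl(|Q|,\ \sum_it_i,\ \sum_i|t_i|^p\Bigr),
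\]
with last entry $\max_i|t_i|$ if $p=\infty$. There are $O(km^2N^3)$ signatures. For each $\lambda$ and each attainable signature, dynamic programming over the coordinates finds a candidate minimizing $\vy\cdot\vD$.

We accept if one of these minimizers is nonzero, its normalization $\vx'=\vy/\|\vy\|_1$ is within distance $(1+\delta)r$ of $\vs$, and
\begin{equation}\label{eq:sign}
\vy\cdot\vD<0,\qquad\text{or}\qquad\vy\cdot\vD=0,\ \lambda>0\text{ and ties favor }a.
\end{equation}

\emph{Soundness.} If $\lambda>0$, then $\vx'$ is admissible and reversing. If $\lambda=0$, then $\vy\cdot\vD<0$, and replacing $\lambda$ by small positive numbers gives admissible reversing vectors that tend to $\vx'$. In both cases $\theta\le(1+\delta)r$.

\emph{Completeness.} Let $\vx$ be reversing and admissible, with parameters $Q$ and $\lambda_0>0$, and let $\|\vx-\vs\|_p\le r$. For $i\in Q$, round $x_i$ to $G_i$, downward if $\Delta_i>0$ and upward otherwise. If $\vs$ vanishes outside $Q$, put $\lambda=1$. If not, choose $j\notin Q$ with $s_j$ largest. Round $x_j=\lambda_0s_j$ to $g\in G_j$, downward if $\sum_{i\notin Q}s_i\Delta_i>0$ and upward otherwise, and put $\lambda=g/s_j$.

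By the choice of $j$, this gives a candidate $(Q,\vy^*)$ for $\lambda$ with $\|\vy^*-\vx\|_\infty\le\eta$. The directions of rounding ensure $\vy^*\cdot\vD\le\vx\cdot\vD$, with strict inequality if $\lambda=0$. Hence the minimizer $\vy$ with the same $\lambda$ and signature satisfies~\eqref{eq:sign}.

The integer vector $\vt^*$ of $\vy^*$ satisfies $\|\eta\vt^*-(\vx-\vs)\|_\infty\le2\eta$. Therefore $\eta\|\vt^*\|_p\le r+2m\eta$ and $\eta|\sum_it^*_i|\le2m\eta$. Both quantities are determined by the signature, so
\[
\|\vy-\vs\|_p\le r+3m\eta,\qquad\bigl|\|\vy\|_1-1\bigr|\le3m\eta<1.
\]
Thus $\vy\ne0$, and normalizing moves it by at most $3m\eta$. We get $\|\vx'-\vs\|_p\le r+6m\eta\le(1+\delta)r$, and the test accepts.
\end{proof}

The approximate values need not satisfy~\eqref{eq:trans}, so we repair them before optimizing.

\begin{theorem}[FPTAS]\label{thm:fptas}
In the salience model with arbitrary $m$ and $k$, let $C$ be a separable cost and $\varepsilon\in(0,1]$. In time polynomial in the input length and $1/\varepsilon$, one can compute
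\begin{enumerate}
\item[(a)] the radius of a given stable matching within a factor $1+\varepsilon$;
\item[(b)] a stable matching of radius at least $\OPT/(1+\varepsilon)$;
\item[(c)] for a given $\tau\le\OPT$, a stable matching of radius at least $\tau/(1+\varepsilon)$ and cost at most $C^*(\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Compute all values $\tilde\theta_b(h,a)$ by Lemma~\ref{lem:approx}, and let
\[
\hat\theta_b(h,a)=\max_{h=h_0\succ_bh_1\succ_b\dots\succ_bh_j=a}\ \min_{1\le i\le j}\tilde\theta_b(h_{i-1},h_i).
\]
This is a bottleneck path computation in an acyclic digraph. Concatenating chains shows that $\hat\theta$ is a threshold table. The chain with one step gives $\hat\theta\ge\theta$. Applying~\eqref{eq:trans} for $\theta$ along any chain gives $\hat\theta\le(1+\varepsilon)\theta$. So the radius $\hat r$ of the new table satisfies $r^*\le\hat r\le(1+\varepsilon)r^*$, which proves (a). For (b), maximize $\hat r$ by Theorem~\ref{thm:walk}. For (c), use Theorem~\ref{thm:frontier} to minimize $C$ subject to $\hat r\ge\tau$. Every matching with $r^*\ge\tau$ meets this constraint.
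\end{proof}

\subsection{Hardness of exact optimization}

We reduce from the following problem: given $q>k\ge1$ and integers $(c_i)_{i\in I}$ with $|I|=q$, is there a set $Q\subseteq I$ of size $k$ with $c(Q):=\sum_{i\in Q}c_i=0$? This is \textsc{Sized Subset Sum}, with a target $T$ removed by the substitution $c_i\mapsto kc_i-T$. It is NP-hard, and W[1]-hard with parameter $k$~\cite{DF95}.

Let $M=\max(1,\max_i|c_i|)$, $\alpha=1/(100q^2M^2)$ and $\beta=\alpha^4$. The coordinates are the elements of $I$ and $k+1$ further ones, $0,1,\dots,k$. For $i\in I$, set
\[
s_i=\beta(1+\alpha c_i),\qquad w_i=1+\alpha c_i/2,\qquad\Delta_i=w_i/s_i.
\]
Set $s_1=\dots=s_k=\alpha^2$, give the remaining weight to $s_0$, and put
\[
\Delta_0=\dots=\Delta_k=\frac{k-w(I)}{1-s(I)}.
\]
The further coordinates keep the multiplier $\lambda$ close to $1$, because no set $Q$ contains all of them. Every $J\subseteq I$ satisfies $|w(J)-|J||\le1/4$, and $s(I)\le2q\beta\le\alpha^2$. With $\ve_i$ denoting the unit vectors, it follows that
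\begin{equation}\label{eq:facts}
\vs\cdot\vD=k,\qquad-2q\le\Delta_0<0,\qquad\|\vs-\ve_0\|_1\le2q\alpha^2,\qquad\Delta_i\ge\frac2{3\beta}\quad(i\in I).
\end{equation}
Let $\kappa$ be the $\ell_p$ norm of $(1,1/k,\dots,1/k)\in\mathbb R^{k+1}$. It equals $2$, $\sqrt{1+1/k}$ and $1$ for $p=1,2,\infty$, respectively.

\begin{lemma}[A hard threshold]\label{lem:gap}
Let $\theta$ be the infimum of $\|\vx-\vs\|_p$ over admissible $\vx$ with $\vx\cdot\vD\le0$. In a yes-instance $\theta\le\beta(k\kappa+\alpha/25)$, and in a no-instance $\theta\ge\beta(k\kappa+\alpha/5)$.
\end{lemma}

\begin{proof}
If $\vx$ is the normalization of $\vs-\vd$ and $D=\sum_id_i\in[0,1)$, then by~\eqref{eq:facts}
\begin{equation}\label{eq:move}
\vx-\vs=\frac{D\vs-\vd}{1-D},\qquad
\bigl|\,\|D\vs-\vd\|_p-\|D\ve_0-\vd\|_p\,\bigr|\le2q\alpha^2D.
\end{equation}

\emph{Yes-instances.} Let $|Q|=k$ and $c(Q)=0$. Take $d_i=s_i$ on $Q$ and $d_i=0$ elsewhere. Then $(\vs-\vd)\cdot\vD=k-w(Q)=0$ and $D=\beta k$. For $p\in\{1,\infty\}$ we have $\|D\ve_0-\vd\|_p=\beta k\kappa$. For $p=2$,
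\[
\|D\ve_0-\vd\|_2=\beta\Bigl(k^2+k+\alpha^2\sum_{i\in Q}c_i^2\Bigr)^{1/2}\le\beta(k\kappa+\alpha^2M^2)\le\beta(k\kappa+\alpha/100).
\]
Since $2qk\alpha^2\le\alpha/50$, we obtain $\|D\vs-\vd\|_p\le\beta(k\kappa+3\alpha/100)\le3k\beta$. Dividing by $1-\beta k$ adds at most $6k^2\beta^2\le\alpha\beta/100$, which gives the upper bound.

\emph{No-instances.} Let $\vx$ be admissible with parameters $Q,\lambda$, and let $\vx\cdot\vD\le0$. We may assume $\|\vx-\vs\|_p\le3k\beta$, since otherwise the lower bound holds for $\vx$. One of the coordinates $0,\dots,k$ lies outside $Q$, and its weight is at least $\alpha^2$. Hence $|\lambda-1|\le3k\alpha^2\le1/2$. The vector $\vy=\vx/\lambda$ agrees with $\vs$ outside $Q$, and
\[
|y_i-s_i|\le2(3k\beta+3k\alpha^2)\le12k\alpha^2\quad\text{for all }i.
\]

Compare $\vy\cdot\vD$ with $\vs\cdot\vD=k$. The coordinates of $Q\setminus I$ lower it by at most $k\cdot12k\alpha^2\cdot2q<1/4$. Those of $Q\cap I$ lower it by at most $w(Q\cap I)\le|Q\cap I|+1/4$. Since $\vy\cdot\vD\le0$, the set $Q$ must consist of $k$ elements of $I$. Consequently
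\[
0\ge\vy\cdot\vD=-\frac\alpha2c(Q)+\sum_{i\in Q}y_i\Delta_i.
\]
This gives $c(Q)\ge0$, and so $c(Q)\ge1$. With~\eqref{eq:facts} it also gives $\sum_{i\in Q}y_i\le\frac34\alpha\beta\,c(Q)$. For $\vd=\vs-\vy$ we therefore have
\[
1>D=s(Q)-\sum_{i\in Q}y_i\ge\beta\bigl(k+\alpha c(Q)/4\bigr)\ge\beta(k+\alpha/4).
\]
The vector $\vd$ is supported on $Q$, so $\|D\ve_0-\vd\|_p\ge D\kappa$ by convexity. Now~\eqref{eq:move} yields
\[
\|\vx-\vs\|_p\ge D(\kappa-2q\alpha^2)\ge\beta(k\kappa+\alpha/4-2q^2\alpha^2)\ge\beta(k\kappa+\alpha/5).\qedhere
\]
\end{proof}

\begin{theorem}[Hardness]\label{thm:hard}
Fix $p\in\{1,2,\infty\}$ and let $m$ and $k$ be part of the input. In the salience model with $n=3$, finding a most robust stable matching is NP-hard, and W[1]-hard with parameter $k$. The same holds for deciding that a given stable matching is not $(k,r,p)$-robust.
\end{theorem}

\begin{proof}
Choose a rational $t$ of polynomial length such that $\rho=2^{1/p}t$ lies strictly between the bounds of Lemma~\ref{lem:gap}. Note that $0<t\le\rho<1/4$. Choose attributes with
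\[
\vu(a_1)-\vu(a_3)=\vD,\qquad\vu(a_2)-\vu(a_1)=8\|\vD\|_\infty(\ve_0-\ve_1),
\]
adding a common vector to make them nonnegative. Let
\[
\vs(b_1)=\vs,\qquad\vs(b_2)=\vs(b_3)=(\tfrac12-t)\ve_0+(\tfrac12+t)\ve_1,
\]
and let ties favor $a_3$. We give $A$ the lists on the left below. By~\eqref{eq:facts}, $B$ has the lists on the right.
\[
\begin{array}{l@{\qquad\qquad}l}
a_1:\ b_1\succ b_2\succ b_3 & b_1:\ a_2\succ a_1\succ a_3\\
a_2:\ b_2\succ b_1\succ b_3 & b_2:\ a_3\succ a_1\succ a_2\\
a_3:\ b_1\succ b_3\succ b_2 & b_3:\ a_3\succ a_1\succ a_2
\end{array}
\]
A stable matching cannot contain $a_3b_1$, because of the pair $a_1b_1$, or $a_3b_2$, because of the pair $a_3b_3$. This leaves $\mu=\{a_1b_1,a_2b_2,a_3b_3\}$ and $\nu=\{a_2b_1,a_1b_2,a_3b_3\}$. Both are stable, and
\[
r^*(\mu)=\theta_{b_1}(a_1,a_3)=\theta,\qquad
r^*(\nu)=\min\{\theta_{b_1}(a_2,a_1),\ \theta_{b_1}(a_2,a_3),\ \theta_{b_2}(a_1,a_2)\}.
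\]

Every $\vx$ in the simplex within distance $1/4$ of $\vs$ has $x_0-x_1\ge1/4$, and so ranks $a_2$ strictly first. The first two thresholds of $\nu$ are therefore at least $1/4$. Reversing $(a_1,a_2)$ at $b_2$ requires $x_0\ge x_1$, and hence distance at least $2^{1/p}t$. Vectors with $Q=\{0\}$ approach this bound. So $r^*(\nu)=\rho$.

By Lemma~\ref{lem:gap}, the unique most robust matching is $\nu$ in a yes-instance and $\mu$ in a no-instance. Moreover, for a rational $r$ strictly between the two bounds, $\mu$ fails to be $(k,r,p)$-robust exactly in yes-instances. The reduction takes polynomial time and preserves $k$.
\end{proof}

\section{Summary and Conclusions}

In both models, computing the radius of a stable matching also identifies two agents, one of whom must be better off in every more robust matching. This yields exact algorithms for the most robust matching and for the robustness--cost tradeoff. They are polynomial in the salience model with a fixed number of attributes, and in two-sided polyhedral instances of the joint model. With unrestricted $m$ and $k$, the salience problem is NP-hard and has an FPTAS. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the factor $m^k$ in the exact algorithms of~\cite{RRK26} cannot be replaced by a function of $k$ times a polynomial. We leave open whether $O(n^2)$ deterministic operations suffice for fixed $m$, and whether the $O(n^4)$ minimum cuts used for the frontier can be substantially reduced.

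\end{document}
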